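# THE PRICE OF NOT KNOWING THE GRAPHON: MINIMAX REGRET ON NETWORK DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graphon estimators need tuning because the graphon is unknown. No tuning rule can have smaller risk than the posterior mean computed from the true graphon, and we determine how closely this oracle can be approached from a single network. We consider $n$ nodes with uniform latent positions in $[0,1]$ and $\alpha$-Hölder graphons bounded away from zero and one. The minimax excess mean squared error over the oracle is of order $n^{-2\alpha/(\alpha+1)}$ for $\alpha<1$ and $(\log n)/n$ for $1\le\alpha<3$. For $\alpha\ge3$ it is $n^{-3/2+2/(\alpha+1)}$, up to a factor $\sqrt{\log n}$. The excess is therefore $o(1/n)$ exactly when $\alpha>3$, although counting parameters would place the threshold at $\alpha=1$. Both directions are proved through random imputation. The estimators attaining these rates are not computationally efficient.

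## 1 INTRODUCTION

A graphon model gives each node a latent position and connects two nodes with a probability determined by their positions. These probabilities can be estimated by sorting and smoothing (Chan and Airoldi, 2014), singular value thresholding (Chatterjee, 2015), neighborhood smoothing (Zhang et al., 2017), or least squares over block models (Gao et al., 2015; Klopp et al., 2017). The best method, and the best value of its tuning parameter, depend on the unknown graphon.

Network cross-validation makes these choices from the data (Chen and Lei, 2018; Li et al., 2020). Cheng et al. (2026) replace the validation entries by Bernoulli draws and observe that the resulting training network again follows a graphon model. Under a stability condition, they aim to match the best member of a candidate pool. Enlarging the pool raises the standard, and the limit of this process is the posterior mean under the true graphon. Can any procedure that sees only one network perform as well as this oracle?

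This is the empirical Bayes question of Robbins (1956). It is well understood for sequence models (Jiang and Zhang, 2009; Polyanskiy and Wu, 2021). There are also results on learning the parameters of block models (Abbe and Sandon, 2015) and the priors of spiked matrices (Zhong et al., 2022). Peng and Zhou (2020) and Wu et al. (2025) develop empirical Bayes methods for graphons and exchangeable arrays, but we know of no minimax regret rate for Hölder graphons. The closest result is the minimax risk of Gao et al. (2015), which is of order $n^{-2\alpha/(\alpha+1)}+(\log n)/n$. Its first term is usually attributed to the unknown graphon and its second to the unknown positions. The oracle must also infer the positions, so one would expect the regret to equal the first term.

We show that this expectation is wrong for every $\alpha\ge1$. For graphons bounded away from zero and one, the minimax regret has the order of the entire minimax risk whenever $\alpha<3$. For $\alpha\ge3$ it is $\sqrt n$ times the expected rate, up to a factor $\sqrt{\log n}$. The cause is a phase transition: near a suitable signal strength, a small amount of knowledge about the graphon decides whether the latent positions can be recovered. Random imputation serves both to exhibit this effect and to prove that nothing substantially worse can occur.

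## 2 MODEL SETUP

Let $\mu_1,\dots,\mu_n$ be independent and uniform on $[0,1]$, and let $f:[0,1]^2\to[0,1]$ be symmetric. For each of the $N=n(n-1)/2$ node pairs $e=\{i,j\}$, set $p_e=f(\mu_i,\mu_j)$. Given the positions, the entries of the adjacency matrix $\mathbf A$ are independent with $a_e\sim\mathrm{Ber}(p_e)$. We write $\mathbf A_{-e}$ for the entries other than $a_e$.

An estimator $\hat{\mathbf P}=(\hat p_e)$ of $\mathbf P=(p_e)$ has risk
$$R_n(\hat{\mathbf P},f)=\frac1N\sum_e\mathbb E_f(\hat p_e-p_e)^2 .$$
For a given $f$, the smallest possible risk $R_n^*(f)$ is attained by the oracle $\hat p_e=\mathbb E_f[p_e\mid\mathbf A]$. The oracle knows $f$ but not the positions. The *regret* is
$$\mathrm{Reg}_n(\hat{\mathbf P},f)=R_n(\hat{\mathbf P},f)-R_n^*(f).$$

For a function with continuous derivatives up to order $\lfloor\alpha\rfloor$, let $\|\cdot\|_\alpha$ be the largest supremum norm of these derivatives plus the largest $(\alpha-\lfloor\alpha\rfloor)$-Hölder constant of those of top order. For $\alpha,B>0$ and $0<\kappa<1/2$, define
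$$\mathcal F=\mathcal F(\alpha,B,\kappa)=\{f\text{ symmetric}:\ \|f-\tfrac12\|_\alpha\le B,\ \kappa\le f\le1-\kappa\}.$$
We impose no condition on rank, degrees or identifiability. Our object of study is
$$\Delta_n=\inf_{\hat{\mathbf P}}\sup_{f\in\mathcal F}\mathrm{Reg}_n(\hat{\mathbf P},f).$$
Throughout, $c$ and $C$ are positive constants depending only on $(\alpha,B,\kappa)$, $n$ is sufficiently large, and
$$H_n=n^{2/(\alpha+1)},\qquad \psi_n=n^{-2\alpha/(\alpha+1)}+\frac{\log n}{n},\qquad \rho_n=\Big(\frac{\log n}{n}\Big)^{\frac32-\frac1{4\alpha+2}}.$$

## 3 MINIMUM-REGRET ESTIMATION AND RANDOM IMPUTATION

Estimators with values in $[0,1]^N$ form a compact convex set, on which the regret is convex and continuous. A *minimum-regret estimator* attaining $\Delta_n$ therefore exists. To analyze it, draw $f$ from a prior $\Pi$ and put
$$D(\Pi)=\frac1N\sum_e\mathbb E\big(\mathbb E[p_e\mid\mathbf A,f]-\mathbb E[p_e\mid\mathbf A]\big)^2 .$$
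This is the smallest $\Pi$-average regret of any estimator. The minimax theorem (Fan, 1953) gives
$$\Delta_n=\sup_\Pi D(\Pi),\tag{1}$$
where the supremum is over finitely supported priors on $\mathcal F$.

It is easier to work with held-out predictions. Define
$$u_e=\mathbb E[p_e\mid\mathbf A_{-e},f],\qquad v_e=\mathbb E[p_e\mid\mathbf A_{-e}],\qquad \tilde D(\Pi)=\frac1N\sum_e\mathbb E(u_e-v_e)^2.$$
Lemma S.2 shows that $|D-\tilde D|\le C\rho_n$ when $\alpha\ge1$. Let $\mathbb P_f$ and $\mathbb P_\Pi$ be the laws of $\mathbf A$ under $f$ and under the mixture, and let
$$J(f,\mathbf A)=\log\frac{\mathbb P_f(\mathbf A)}{\mathbb P_\Pi(\mathbf A)}.$$
The next lemma identifies the held-out regret with the evidence about $f$ that imputation destroys.

**Lemma 1.** *Let $\Pi$ be a prior on $\mathcal F$. Let $\mathbf A^{(e)}$ be $\mathbf A$ with $a_e$ replaced by a fresh $\mathrm{Ber}(\theta_e)$ draw, where $\theta_e$ may depend on $\mathbf A_{-e}$ and on independent randomness. Then*
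$$2\,\mathbb E(u_e-v_e)^2\le\mathbb E\big[J(f,\mathbf A)-J(f,\mathbf A^{(e)})\big]\le C\,\mathbb E(u_e-v_e)^2 .$$

Lemma 1 is a variant of known identities between information and estimation error (Guo et al., 2005; Méasson et al., 2009; Verdú, 2010; Deshpande et al., 2017). The useful feature here is the freedom to choose $\theta_e$. For the upper bound we take $\theta_e$ from a pilot fit, so that imputation changes the law of the network very little. A similar use of a pilot appears in sample amplification (Axelrod et al., 2020).

For the lower bound we take $\theta_e=1/2$. As observed by Cheng et al. (2026), imputing each pair independently with probability $1-t$ then produces a sample from
$$f^t=\tfrac12+t\big(f-\tfrac12\big),$$
which again belongs to $\mathcal F$. Along this path $t\,dp_e/dt=p_e-1/2$, so every function $\Phi$ of the network satisfies
$$t\frac{d}{dt}\mathbb E_{f^t}\Phi(\mathbf A)=\sum_e\mathbb E_{f^t}\big[\Phi(\mathbf A)-\Phi(\mathbf A^{(e)})\big].\tag{2}$$

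**Computational cost.** The minimum-regret estimator solves a convex problem of exponential size. Our upper bounds describe what is statistically possible. Our lower bounds apply to every procedure, including any collection of estimators followed by any form of cross-validation.

## 4 THEORETICAL JUSTIFICATION

**Theorem 1.** *Fix $\alpha,B>0$ and $0<\kappa<1/2$. Then*
$$\Delta_n\asymp\begin{cases}n^{-2\alpha/(\alpha+1)},&0<\alpha<1,\\[2pt] (\log n)/n,&1\le\alpha<3,\end{cases}$$
*and, for $\alpha\ge3$,*
$$c\,n^{-\frac32+\frac2{\alpha+1}}\le\Delta_n\le C\,n^{-\frac32+\frac2{\alpha+1}}\sqrt{\log n}.$$
*In particular, $n\Delta_n\to0$ if and only if $\alpha>3$.*

For $\alpha<3$, no procedure improves by more than a constant factor on the worst-case regret of least squares. For example, at $\alpha=2$ a parameter count predicts regret $n^{-4/3}$, whereas the true order is $(\log n)/n$. For $\alpha>3$ the minimax risk stays at $(\log n)/n$, but the regret is polynomially smaller.

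The scale $1/n$ matters because the oracle risk of a fixed nonconstant smooth graphon is at least of that order. Above the threshold, the oracle can therefore be matched with the exact constant.

**Corollary 1.** *There is a single sequence of estimators such that $R_n(\hat{\mathbf P},f)/R_n^*(f)\to1$ for every nonconstant graphon $f$ with $0<f<1$ and $\|f\|_\alpha<\infty$ for some $\alpha>3$.*

For $1<\alpha\le3$, the graphons responsible for the large regret are exceptional in the following sense.

**Theorem 2.** *For every $\alpha>1$ there is an estimator, depending on $\mathcal F$ but not on $f$ or $t$, such that*
$$\sup_{f\in\mathcal F}\int_{1/2}^1\mathrm{Reg}_n(\hat{\mathbf P},f^t)\,dt\le C\big(n^{-2\alpha/(\alpha+1)}+\rho_n\big)=o(1/n).$$

Along any imputation path, this estimator thus has regret $o(1/n)$ outside a set of $t$ of vanishing length. All proofs are in the Appendix.

## 5 CASE STUDY: A GRAPHON WITH A HIDDEN CODE

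We now describe the graphons behind the lower bound for $\alpha\ge2$. A node has a visible coordinate, which its degree reveals, and a hidden label, which can be found only by decoding.

**Coordinates and labels.** Fix a smooth $\beta:[0,1]\to[0,1]$ that vanishes near both endpoints and rises and falls linearly through the range $[1/4,3/4]$. Applied to a uniform variable, $\beta$ then has a constant positive density on that range. Let $k=2^r$.

Cut $[0,1/3]$ into $k$ equal cells indexed by $\mathbb F_2^r$, and let the label $z(x)$ be the index of the cell containing $x$. Define $\nu$ to be a copy of $\beta$ on each cell, a copy of $-\beta$ on $[1/3,2/3]$, and zero on $[2/3,1]$. Define $\chi$ to be a copy of $\beta$ on $[2/3,1]$ and zero elsewhere. Copies are rescaled horizontally only, so $\int\nu=0$.

**The code.** Cut $[1/4,3/4]$ into $T=k^6$ equal intervals. Let $\phi_s$ be a smooth $[0,1]$-valued function supported in the $s$th interval, equal to one outside a fraction $1/k$ of it, with $j$th derivative $O(k^{7j})$. Given vectors $g_{ss'}\in\mathbb F_2^r$, put
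$$\xi_{ss'}(u,u')=(-1)^{\langle g_{ss'},u\rangle+\langle g_{s's},u'\rangle},\qquad h(x,y)=\sum_{s,s'}\phi_s(\nu(x))\,\phi_{s'}(\nu(y))\,\xi_{ss'}(z(x),z(y)).$$

**The unknown part.** Cut $[1/4,3/4]$ again, into $\ell$ equal intervals. Let $\zeta_b$ be a copy of a fixed smooth $[0,1]$-valued bump, supported in the $b$th interval and equal to one on its middle half. For an array $G$ of $H=k\ell^2$ signs, put
$$\Gamma_G(x,y)=\sum_{b,b'}G_{z(x),b,b'}\,\zeta_b(\nu(x))\,\zeta_{b'}(-\nu(y)).$$
The graphon $f_G$ is defined by
$$2f_G(x,y)-1=c_1k^{-\alpha}\{\nu(x)\chi(y)+\chi(x)\nu(y)\}+\lambda h(x,y)+\sigma\{\Gamma_G(x,y)+\Gamma_G(y,x)\}.\tag{3}$$
The three terms have disjoint supports, and only $G$ is unknown.

**Why the regret is large.** The following account is informal. The labels become decodable abruptly at an amplitude $\lambda\asymp\sqrt{r/n}$, within a window of about $\sqrt n$ units of log-likelihood. Knowing $G$ is worth about $H$ such units. At the critical amplitude, the oracle therefore decodes while other procedures fail with probability about $\min(1,H/\sqrt n)$. Each failure costs $\lambda^2\asymp r/n$. Smoothness allows $H\approx n^{2/(\alpha+1)}$, which equals $\sqrt n$ at $\alpha=3$.

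Abrupt transitions of this kind are familiar from coding (Tillich and Zémor, 2000), block models (Decelle et al., 2011) and sparse regression (Reeves et al., 2019). Yu and Zadik (2026) use them to rule out stable algorithms. Here they constrain all estimators.

## 6 CONCLUSIONS AND DISCUSSIONS

For dense Hölder graphons on $[0,1]^2$ bounded away from zero and one, the data can substitute for knowledge of the graphon, uniformly and to precision $o(1/n)$, exactly when $\alpha>3$. In our hard examples, imputing a vanishing fraction of the pairs removes at least half of the information about the unknown part of the graphon. A training fold is then a poor substitute for the full network, even when very few entries are held out.

Several questions remain. Our bounds for $\alpha\ge3$ differ by $\sqrt{\log n}$. The hard graphons depend on $n$, so we do not claim that the smoothness condition in the pointwise Corollary 1 is necessary. Sparse networks, higher-dimensional latent spaces and polynomial-time procedures are not covered.

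# Appendix

## S.1 PROOF

Besides standard inequalities, we use two published results.

* **(F1)** There is an estimator with $\sup_{f\in\mathcal F}R_n(\hat{\mathbf P},f)\le C\psi_n$ (Gao et al., 2015, Theorem 2.3).
* **(F2)** For $0<\varepsilon<1$, the class $\mathcal F$ can be partitioned into at most $\exp(C\varepsilon^{-2/\alpha})$ cells of diameter at most $\varepsilon$ in the supremum norm (Kolmogorov and Tikhomirov, 1959).

### S.1.1 PROOF OF LEMMA 1

Drop the subscript $e$ from $u,v,\theta$. The conditional probability that $a_e=1$ is $u$ given $(\mathbf A_{-e},f)$, and is $v$ given $\mathbf A_{-e}$. Changing $a_e$ from zero to one therefore increases $J$ by $\operatorname{logit}u-\operatorname{logit}v$. The expected difference in the lemma equals $\mathbb E\varphi(u)$, where
$$\varphi(u)=(u-\theta)(\operatorname{logit}u-\operatorname{logit}v)=\mathrm{KL}\big(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(v)\big)-\theta\log\frac uv-(1-\theta)\log\frac{1-u}{1-v}.$$
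We have $\mathbb E[u\mid\mathbf A_{-e},\theta]=v$. By Jensen's inequality the last two terms, with their signs, have nonnegative means. Pinsker's inequality then gives the lower bound. The upper bound follows by Taylor expansion at $v$, because $\varphi(v)=0$ and $|\varphi''|\le C$ on $[\kappa,1-\kappa]$. $\square$

### S.1.2 AUXILIARY LEMMAS

**Lemma S.1.** *Let $\mathcal S$ contain each pair independently with probability $1/2$. There is an estimator $Q\in[0,1]^N$, using only $\mathcal S$, the entries outside $\mathcal S$ and independent randomness, such that $\sum_e\mathbb E_f(Q_e-p_e)^2\le CN\psi_n$ for all $f\in\mathcal F$.*

*Proof.* Impute the entries in $\mathcal S$ by fair coins. Averaging over $\mathcal S$, the result is a sample from $f^{1/2}=1/4+f/2$ with the same positions. Apply (F1), invert the affine map, and truncate to $[0,1]$. $\square$

**Lemma S.2.** *If $\alpha\ge1$, every prior on $\mathcal F$ satisfies $|D(\Pi)-\tilde D(\Pi)|\le C\rho_n$.*

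*Proof.* Let $\mathcal G$ be generated by either $\mathbf A_{-e}$ or $(\mathbf A_{-e},f)$. Let $\bar p$ and $V_e$ be the conditional mean and variance of $p_e$ given $\mathcal G$. Since $a_e$ is binary and $\mathrm{Cov}(p_e,a_e\mid\mathcal G)=V_e$,
$$\mathbb E[p_e\mid\mathcal G,a_e]=\bar p+\frac{V_e(a_e-\bar p)}{\bar p(1-\bar p)}.$$
Revealing $a_e$ thus lowers the Bayes error by at most $C\,\mathbb EV_e^2$. Both $D$ and $\tilde D$ are differences of Bayes errors with and without $f$. It therefore suffices to prove $N^{-1}\sum_e\mathbb EV_e^2\le C\rho_n$.

Conditioning on $e\in\mathcal S$ in Lemma S.1 gives $\mathbb EV_e\le2\,\mathbb E(Q_e-p_e)^2$, so $N^{-1}\sum_e\mathbb EV_e\le C\tau^2$, where $\tau=\sqrt{(\log n)/n}$. We will construct $\check p_e(\mathbf A_{-e})$ such that, for every $f\in\mathcal F$,
$$|\check p_e-p_e|\le C\tau^{\alpha/(2\alpha+1)}\quad\text{with probability at least }1-n^{-2}.\tag{4}$$
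As $V_e\le\mathbb E[(\check p_e-p_e)^2\mid\mathcal G]\le1$, this yields $\mathbb EV_e^2\le C\tau^{2\alpha/(2\alpha+1)}\mathbb EV_e+n^{-2}$ and completes the proof.

We use the node distance of Zhang et al. (2017). Let $\mathbf A'$ be $\mathbf A$ with $a_e$ set to zero, and let $\gamma(x,x')=\int f(x,y)f(x',y)\,dy$. By Hoeffding's and Chernoff's inequalities and union bounds, the following hold together with probability at least $1-n^{-2}$:

1. $|(\mathbf A'^2)_{il}/n-\gamma(\mu_i,\mu_l)|\le C\tau$ for all $i\ne l$.
2. Every subinterval of $[0,1]$ of length $\tau$ contains at least $n\tau/4$ positions.
3. For all node sets $I,I'$ of size at least $n\tau/4$, the average of $a'_{il}-f(\mu_i,\mu_l)$ over $I\times I'$ is at most $C\sqrt{\log n/(n\tau)}=C\sqrt\tau$ in absolute value.

Define
$$I_i=\Big\{i':\max_{l\ne i,i'}|(\mathbf A'^2)_{il}-(\mathbf A'^2)_{i'l}|\le C_0n\tau\Big\}.$$
Since $f$ is Lipschitz, for large $C_0$ this set contains every $i'$ with $|\mu_{i'}-\mu_i|\le\tau$. Conversely, if $i'\in I_i$, properties 1 and 2 give $\sup_x|\gamma(\mu_i,x)-\gamma(\mu_{i'},x)|\le C\tau$. Taking $x=\mu_i$ and $x=\mu_{i'}$ shows that $g=f(\mu_i,\cdot)-f(\mu_{i'},\cdot)$ satisfies $\int g^2\le C\tau$.

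Comparing $g$ with its Taylor polynomial on intervals of length $\varepsilon$ gives $\sup|g|\le C(\sqrt{\tau/\varepsilon}+\varepsilon^\alpha)$. With $\varepsilon=\tau^{1/(2\alpha+1)}$, this is $C\tau^{\alpha/(2\alpha+1)}$. By property 3, the average of $\mathbf A'$ over $I_i\times I_j$ satisfies (4) for $e=\{i,j\}$. $\square$

### S.1.3 PROOF OF THEOREM 1: UPPER BOUNDS

For $\alpha<3$, use (F1). For $\alpha\ge3$, fix a finitely supported prior $\Pi$. Apply Lemma 1 conditionally on $\mathcal S$, with $\theta_e=Q_e$ for $e\in\mathcal S$. This gives
$$N\tilde D(\Pi)\le\mathbb E\sum_{e\in\mathcal S}\big[J(f,\mathbf A)-J(f,\mathbf A^{(e)})\big].$$
Condition on $f$, the positions, $\mathcal S$, $Q$ and the entries outside $\mathcal S$. The entries in $\mathcal S$ remain independent $\mathrm{Ber}(p_e)$ variables. The $e$th summand has conditional mean
$$(p_e-Q_e)\,\mathbb E\big[J|_{a_e=1}-J|_{a_e=0}\big]=\mathbb E\Big[J\,\frac{(p_e-Q_e)(a_e-p_e)}{p_e(1-p_e)}\Big].$$
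The fractions on the right are conditionally independent and centered. By the Cauchy–Schwarz inequality and Lemma S.1,
$$N\tilde D(\Pi)\le C(\mathbb EJ^2)^{1/2}(N\psi_n)^{1/2}.\tag{5}$$

To bound $J$, use (F2) with $\varepsilon=n^{-\alpha/(\alpha+1)}$, so that $\varepsilon^{-2/\alpha}=n^2\varepsilon^2=H_n$. Let $f$ lie in a cell $\mathcal C$ of positive prior mass, and let $\mathbb P_{\mathcal C}$ be the mixture under $\Pi(\cdot\mid\mathcal C)$. Then
$$\sum_{\mathbf A}\frac{\mathbb P_f(\mathbf A)^2}{\mathbb P_\Pi(\mathbf A)}\le\frac1{\Pi(\mathcal C)}\sum_{\mathbf A}\frac{\mathbb P_f(\mathbf A)^2}{\mathbb P_{\mathcal C}(\mathbf A)}\le\frac{(1+C\varepsilon^2)^N}{\Pi(\mathcal C)}.$$
The last step uses the joint convexity of $(x,y)\mapsto x^2/y$ to reduce to two product laws with the same positions. Averaging over $f$ gives $\mathbb Ee^J\le e^{CH_n}$. Also $\mathbb Ee^{-J}=1$. Hence $\mathbb P(|J|>x)\le2e^{CH_n-x}$ and $\mathbb EJ^2\le CH_n^2$.

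Now (5) gives $\tilde D(\Pi)\le CH_nn^{-3/2}\sqrt{\log n}$. Since $1/(4\alpha+2)<2/(\alpha+1)$, we have $\rho_n=o(H_nn^{-3/2})$. Lemma S.2 and (1) finish the proof. $\square$

### S.1.4 PROOF OF THEOREM 1: LOWER BOUNDS

We first treat $\alpha\ge2$. Lemma S.3 establishes a sharp decoding threshold in a reference model. Lemma S.4 transfers it to the graphon (3). Lemmas S.5 and S.6 then bound the information about $G$ on the two sides of the threshold.

**The reference model.** Choose the vectors $g_{ss'}$ so that, for all $(u,u')\ne(0,0)$ and all $X,X'\in[0,1]^T$,
$$\Big|\sum_{s,s'}X_sX'_{s'}\,\xi_{ss'}(u,u')\Big|\le CT^{3/2}.\tag{6}$$
Independent uniform vectors work with positive probability. Indeed, by bilinearity it suffices to consider $X,X'\in\{0,1\}^T$. The diagonal contributes at most $T$. The other terms, grouped by unordered pairs, are independent and centered. Hoeffding's inequality and a union bound over $4^Tk^2$ cases give (6).

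Consider $m$ nodes with types $s_i\in\{1,\dots,T\}$ and weights $\omega_i\in[0,1]$. Assume that each type has at most $2m/T$ nodes and that all but $Cm/k$ weights equal one. For $z\in(\mathbb F_2^r)^m$, put
$$h_{ij}(z)=\omega_i\omega_j\,\xi_{s_is_j}(z_i,z_j),\qquad\lambda_*=2\sqrt{(\log k)/m},\qquad\Lambda=m\log k.$$
We observe independent signs $y_e$ with means $\eta\lambda_*h_e(z)$. For a parameter $\eta_0$, define a distribution on label vectors by
$$\pi^\circ(z')\propto\exp\Big\{\eta_0\lambda_*\sum_ey_eh_e(z')\Big\}.$$
Let $x(z')$ be the fraction of nodes at which $z'$ differs from $z$.

**Lemma S.3.** *Fix $0<q<1/10$. Suppose $r$ is sufficiently large in terms of $q$, $k^8\le m$, $m$ is large, and $k\sqrt m\le W\le q^2\Lambda/20$. There is $\eta_0\in[1/2,2]$ such that, for every $z$, each of the following holds with probability at least $1-1/k$:*

*(a) if $\eta=\eta_0$, then $\pi^\circ\{x<1-q\}\le2e^{-W}$;*

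*(b) if $\eta=\eta_0+8W/\Lambda$, then $\pi^\circ\{x>q\}\le2e^{-W}$.*

*Proof.* Each $\xi_{ss'}$ is a character. Multiplying $y_{ij}$ by $\xi_{s_is_j}(z_i,z_j)$ therefore reduces the problem to $z=0$.

Let $d$ be a label vector with support $S$ of size $xm$, and let $E(S)$ be the set of pairs meeting $S$. Then
$$\sum_{e\in E(S)}h_e(0)^2=\frac{m^2}2\{x(2-x)+O(1/k)\},\qquad\sum_{e\in E(S)}h_e(0)h_e(d)=O(m^2/k).\tag{7}$$
The first estimate follows from the assumption on the weights. For the second, group the terms by $(d_i,d_j)\ne(0,0)$ and apply (6). The total is at most $Ck^2(m/T)^2T^{3/2}+m$.

Put $M(d)=\exp\{\eta_0\lambda_*\sum_ey_e(h_e(d)-h_e(0))\}$. Let $Z_{\rm near}$, $Z_{\rm mid}$ and $Z_{\rm far}$ be its sums over $x\le q$, $q<x<1-q$ and $x\ge1-q$. Set
$$F=\log Z_{\rm near}-\log Z_{\rm far}.$$

*Step 1: intermediate distances are negligible.* Suppose $\sqrt{1-q/2}\le\eta_0\le2$ and $\eta_0\le\eta\le3$. Note that $\lambda_*^2m^2=4\Lambda$ and $\lambda_*m^{3/2}=O(\Lambda/\sqrt r)$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-m}$ every $S$ satisfies
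$$\eta_0\lambda_*\sum_{e\in E(S)}y_eh_e(0)=2\eta\eta_0\Lambda x(2-x)+O(\Lambda/\sqrt r).\tag{8}$$
Hoeffding's lemma and (7) also give
$$\mathbb E\sum_{d:\,\mathrm{supp}\,d=S}\exp\Big\{\eta_0\lambda_*\sum_{e\in E(S)}y_eh_e(d)\Big\}\le\exp\big\{\Lambda x+\eta_0^2\Lambda x(2-x)+C\Lambda/k\big\}.$$
Apply Markov's inequality with factor $e^{2m}$ to each of the $2^m$ supports, and combine with (8). Since $2\eta\eta_0-\eta_0^2\ge\eta_0^2$, with probability at least $1-2e^{-m}$ we have, for all $x$,
$$\log\sum_{d:\,x(d)=x}M(d)\le\Lambda\{x-\eta_0^2x(2-x)+C/\sqrt r\}.\tag{9}$$
For $x\le1-q$ we have $1-\eta_0^2(2-x)\le-q/4$. Since $M(0)=1$, it follows for large $r$ that
$$0\le\log Z_{\rm near}\le C\Lambda/\sqrt r,\qquad\log Z_{\rm mid}\le-q^2\Lambda/5\le-W.\tag{10}$$

*Step 2: locating the threshold.* If $\eta=\eta_0=2$, then (9) and (10) give $F\ge\Lambda$ with probability $1-o(1)$.

Now let $\eta=\eta_0=\sqrt{1-q/2}$. The density of $y$ under labels $d$, relative to fair signs, is $\mathcal L_d=\prod_e(1+\eta\lambda_*y_eh_e(d))$. The average $\bar{\mathcal L}=k^{-m}\sum_d\mathcal L_d$ is invariant under the sign changes used at the start of the proof. Its law under $z=0$ is thus the same as under uniform $z$, which gives $\mathbb P(\bar{\mathcal L}<e^{-m})\le e^{-m}$. Uniformly in $d$,
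$$\log\mathcal L_d=\eta\lambda_*\sum_ey_eh_e(d)-\frac{\eta^2\lambda_*^2}2\sum_eh_e(0)^2+O(\lambda_*^3m^2).$$
By (7) and (8), $\log\mathcal L_0=\eta^2\Lambda+O(\Lambda/\sqrt r)$. With probability $1-o(1)$, therefore,
$$\log\sum_dM(d)=\log\frac{k^m\bar{\mathcal L}}{\mathcal L_0}+O(\lambda_*^3m^2)\ge\Lambda\big(q/2-C/\sqrt r\big).$$
Together with (10), this gives $F\le-q\Lambda/4$.

Changing one sign changes $F$ by at most $C\lambda_*$, so the Efron–Stein inequality gives $\mathrm{Var}\,F\le C\Lambda$. Hence $\mathbb EF\ge\Lambda/2$ in the first case and $\mathbb EF\le-q\Lambda/8$ in the second. By continuity, some intermediate $\eta_0$ has $\mathbb EF=-2W$ at $\eta=\eta_0$.

*Step 3: crossing the threshold.* Keep this $\eta_0$ fixed and vary $\eta$. Regarding $F$ as a function of real arguments, we have
$$\frac{\partial F}{\partial y_e}=\eta_0\lambda_*\big(\langle h_e\rangle_{\rm near}-\langle h_e\rangle_{\rm far}\big),\qquad\Big|\frac{\partial^2F}{\partial y_e^2}\Big|\le C\lambda_*^2,$$
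where the brackets denote $M$-weighted averages. By (7), $\sum_eh_e(0)h_e(d)=\frac{m^2}2\{(1-x(d))^2+O(1/k)\}$. Consequently,
$$\begin{aligned}\frac{d}{d\eta}\mathbb EF&=\frac{\lambda_*}2\sum_eh_e(0)\,\mathbb E\big[F|_{y_e=1}-F|_{y_e=-1}\big]\\&\ge2\eta_0\Lambda\{(1-q)^2-q^2-C/k\}-C\lambda_*^3m^2\ \ge\ \Lambda/2.\end{aligned}$$
Thus $\mathbb EF\ge2W$ at $\eta=\eta_0+8W/\Lambda$. By Chebyshev's inequality, $F\le-W$ in case (a) and $F\ge W$ in case (b), except with probability $C\Lambda/W^2\le Cr/k^2$. Combining this with (10) proves both claims. $\square$

**Parameters of the graphon.** We choose a small constant $c_1$, a large constant $K_0$, a small $q$ and a large $r_0$, in that order. We allow $r_0\le r\le\delta\log n$ for a sufficiently small $\delta>0$. Constants in the exponent of $k^C$ do not depend on $K_0,q,r_0$ or $\delta$.

Set $\sigma=c_1(k\ell)^{-\alpha}$, with $\ell$ the largest integer for which $\sigma^2n^2\ge K_0k\ell^2$. Then
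$$K_0H\le\sigma^2n^2\le2K_0H,\qquad H_n/k\le H\le H_n,\qquad n^c\le\ell\le n^{1/3}.\tag{11}$$
With $C_1\ge1$ to be fixed in Lemma S.4, set
$$W=4K_0H+k^{C_1}\sqrt n=o(n).$$

Write $\nu_i=\nu(\mu_i)$, and call node $i$ *active* if $\nu_i\in(1/4,3/4)$. Let a bar denote truncation to $[1/4,3/4]$. The quantile function $\Psi$ of $\bar\nu_i$ does not depend on $k$, is Lipschitz, and is linear where it is not constant. Rank the nodes by $\nu_i$, breaking ties by index, and put $\nu_i^\circ=\Psi(\mathrm{rank}_i/(n+1))$. Uniform order statistics have variance at most $1/n$, so
$$\mathbb E\sum_i(\bar\nu_i-\nu_i^\circ)^2\le C.\tag{12}$$

The values $\nu_i^\circ$ lying in $(1/4,3/4)$ form a deterministic, equally spaced grid of size $m\asymp n$. Give each corresponding node the type $s$ of its interval and the weight $\phi_s(\nu_i^\circ)$. These *reference nodes* satisfy the assumptions of Lemma S.3. With probability $1-o(1)$, the reference set and the active set differ in $o(n)$ nodes, since both are intervals of ranks.

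Take $\eta_0$ from Lemma S.3 and set
$$\lambda=(\eta_0+8W/\Lambda)\lambda_*,\qquad t_0=\eta_0\lambda_*/\lambda,\qquad\text{so that}\quad1-t_0\le16W/\Lambda.$$
The label is locally constant wherever $\nu>0$, so $f_G$ is smooth. The $j$th derivatives of $\nu$, $h$ and $\Gamma_G$ are $O(k^j)$, $O(k^{8j})$ and $O((k\ell)^j)$. Since $\lambda\le C\sqrt{r/n}$, we have $f_G\in\mathcal F$ for small $c_1$ and $\delta$.

Let $G$ be uniform. Let $\Pi_t$ be the law of $f_G^t$, and let $I(t)$ be the mutual information between $G$ and a network drawn from $f_G^t$. Put
$$y_e=2a_e-1,\qquad\mathcal V_\pm=\{i:\pm\nu_i>0\},\qquad\mathcal N=(\nu_i,\chi(\mu_i))_{i\le n}.$$
Write $y_{++}$ for the entries within $\mathcal V_+$ and $y_{+-}$ for those between $\mathcal V_+$ and $\mathcal V_-$. Set $z_i=z(\mu_i)$ on $\mathcal V_+$, and give the other nodes independent uniform dummy labels. Given $\mathcal N$, the vector $z$ is uniform.

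At $t=1$, let $\hat\nu_i$ be the average of $y_{ij}$ over $j\ne i$ with $i+j$ even, divided by $c_1k^{-\alpha}\int\chi$. Given $\mu_i$ and $G$, the summands are independent with mean $c_1k^{-\alpha}\nu_i\int\chi+O(\lambda+\sigma)$. Hence
$$\mathbb E\sum_i(\hat\nu_i-\nu_i)^2\le k^C,\qquad\mathbb P(\mathcal E)=1-o(1),\quad\text{where }\mathcal E=\Big\{\max_i|\hat\nu_i-\nu_i|\le n^{-2/5}\Big\}.\tag{13}$$

**Lemma S.4.** *For large $C_1$, each of the following holds with probability at least $1-3/k$.*

*(a) At $t=t_0$, the posterior $\pi$ of $z$ given $(\mathcal N,y_{++})$ gives mass at most $2e^{-W/2}$ to vectors that agree with $z$ on more than $2qn$ active nodes.*

*(b) At $t=1$, the event $\mathcal E$ holds and a randomized estimator $\hat z(\mathbf A)$ errs on at most $2qn$ active nodes. On $\mathcal E$, this estimator uses only $\hat\nu$ and $y_{++}$.*

*Proof.* For $\nu'\in\mathbb R^n$, put
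$$h_{ij}(z';\nu')=\sum_{s,s'}\phi_s(\nu'_i)\phi_{s'}(\nu'_j)\,\xi_{ss'}(z'_i,z'_j).$$
Let $Y$ be the symmetric matrix with zero diagonal that equals $y$ within $\mathcal V_+$ and has independent fair signs elsewhere. Given $(\mathcal N,z)$, its entries are independent with means $t\lambda h_e(z;\nu)$. Couple each entry maximally with a sign $Y_e^\circ$ of mean $t\lambda h_e(z;\nu^\circ)$. On the reference nodes, $Y^\circ$ follows case (a) of Lemma S.3 at $t=t_0$ and case (b) at $t=1$. Define
$$U(z';\nu')=\eta_0\lambda_*\sum_eY_eh_e(z';\nu'),\qquad U^\circ(z')=\eta_0\lambda_*\sum_eY^\circ_eh_e(z';\nu^\circ).$$

The sum in $U$ is a signed sum of $(Tk)^2$ bilinear forms $\frac12X^\top YX'$, in vectors of the form $X_i=\phi_s(\nu'_i)\mathbf 1\{z'_i=u\}$. These vectors have norm at most $\sqrt n$. Each $\phi_s$ is $Ck^7$-Lipschitz and is unaffected by truncation. Therefore
$$\sup_{z'}|U(z';\nu')-U(z';\nu)|\le k^C\|Y\|_{\rm op}\Big(\sum_i(\bar\nu'_i-\bar\nu_i)^2\Big)^{1/2}.$$
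This bound is deterministic, so $\nu'$ may depend on $Y$.

The conditional mean of $Y$ has Frobenius norm at most $\lambda n$. Its centered part has independent bounded entries, and hence expected squared operator norm $O(n)$. Thus $\mathbb E\|Y\|_{\rm op}^2\le Crn$. By (12) and (13), the supremum above has mean at most $k^C\sqrt n$ for $\nu'=\nu^\circ$, and also for $\nu'=\hat\nu$ at $t=1$. Moreover,
$$\mathbb E\sup_{z'}|U(z';\nu^\circ)-U^\circ(z')|\le C\lambda_*^2\,\mathbb E\sum_e|h_e(z;\nu)-h_e(z;\nu^\circ)|\le k^C\sqrt n.$$

At $t=t_0$, we have $\pi(z')\propto\prod_e(1+\eta_0\lambda_*Y_eh_e(z';\nu))$. Since $h_e^2$ does not depend on the labels, $\log\pi(z')$ equals $U(z';\nu)$ up to an additive constant and an error $O(\lambda_*^3n^2)\le k^C\sqrt n$.

At $t=1$, draw $\hat z$ with probability proportional to $\exp\{\eta_0\lambda_*\sum_ey_eh_e(z';\hat\nu)\}$. On $\mathcal E$, only pairs within $\mathcal V_+$ contribute, and the exponent equals $U(z';\hat\nu)$.

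For large $C_1$, Markov's inequality shows that in either case the approximation errors total at most $W/4$, except with probability $1/k$. The resulting distribution is then at most $e^{W/2}$ times the distribution proportional to $e^{U^\circ}$. Lemma S.3 gives both claims. $\square$

**Lemma S.5.** *For small $q$ and large $r_0$, $I(t_0)\le H/16$.*

*Proof.* The array $G$ is independent of $(\mathcal N,z,y_{++})$. Given $\mathcal N$, the entries outside $y_{++}$ and $y_{+-}$ are independent of $(G,y_{++},y_{+-})$. Consequently,
$$I(t_0)\le I(G;y_{+-}\mid\mathcal N,y_{++})\le\mathbb E\log\mathcal L,$$
where $\mathcal L$ is the density of $y_{+-}$ given $(G,\mathcal N,y_{++})$, relative to fair signs. Explicitly,
$$\mathcal L=\sum_{z'}\pi(z')\prod_{i\in\mathcal V_+,\,j\in\mathcal V_-}\big(1+t_0\sigma y_{ij}\Gamma_{ij}(z')\big),\qquad\Gamma_{ij}(z')=\sum_{b,b'}G_{z'_i,b,b'}\zeta_b(\nu_i)\zeta_{b'}(-\nu_j).$$
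It follows that
$$\mathbb E[\mathcal L\mid G,z,\mathcal N,y_{++}]\le\sum_{z'}\pi(z')\exp\Big\{t_0^2\sigma^2\sum_{i,j}\Gamma_{ij}(z)\Gamma_{ij}(z')\Big\}.\tag{14}$$
The inner sum is always at most $n^2$.

Let $n_{b'}=\sum_j\zeta_{b'}(-\nu_j)^2$. With probability $1-o(1)$, all $n_{b'}\le Cn/\ell$. Hoeffding's inequality over $G$ and the bound $\ell\ge n^c$ then give, with probability $1-o(1)$,
$$\Big|\sum_{b'}G_{u,b,b'}G_{u',b,b'}\,n_{b'}\Big|\le qn\quad\text{for all $b$ and all }u\ne u'.$$
On this event, the inner sum in (14) is at most $3qn^2$ whenever $z'$ agrees with $z$ on at most $2qn$ active nodes. By Lemma S.4(a) and (11), with probability at least $1-4/k$ the right side of (14) is at most
$$e^{6qK_0H}+2e^{-W/2+2K_0H}\le3e^{6qK_0H}.$$
It never exceeds $e^{2K_0H}$. Conditional Jensen's inequality gives
$$I(t_0)\le\log3+(6q+8/k)K_0H\le H/16.\qquad\square$$

**Lemma S.6.** *For large $K_0$, small $q$ and large $r_0$, $I(1)\ge H/8$.*

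*Proof.* For $\iota=(u,b,b')$, put $\zeta_\iota(i,j)=\mathbf 1\{z_i=u\}\zeta_b(\nu_i)\zeta_{b'}(-\nu_j)$. Define $\hat\zeta_\iota$ in the same way from $(\hat z,\hat\nu)$. With sums over ordered pairs, let
$$\hat\Theta_\iota=\sum_{i+j\text{ odd}}\hat\zeta_\iota(i,j)\,y_{ij},\qquad\Theta_\iota=\sigma\sum_{i+j\text{ odd}}\zeta_\iota(i,j)\,\Gamma_{ij}(z)=\sigma G_\iota\sum_{i+j\text{ odd}}\zeta_\iota(i,j)^2 .$$
We estimate $G_\iota$ by the sign of $\hat\Theta_\iota$. Chernoff's inequality for the node counts shows that, with probability $1-o(1)$, every $|\Theta_\iota|\ge c_0\sigma n^2/H$. Here $c_0$ depends only on $\beta$.

Work on the intersection of this event with the event of Lemma S.4(b). The intersection is determined by $G$, the positions, the pairs with $i+j$ even, $y_{++}$ and the randomization in $\hat z$. Condition on these quantities. The entries used by $\hat\Theta$ are odd pairs between $\mathcal V_+$ and $\mathcal V_-$, so they remain independent with means $\sigma\Gamma_{ij}(z)$.

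The conditional variances of the $\hat\Theta_\iota$ sum to at most $n^2$. Also,
$$\sum_\iota|\hat\zeta_\iota(i,j)-\zeta_\iota(i,j)|\le2\cdot\mathbf 1\{i\text{ active},\ \hat z_i\ne z_i\}+C\ell n^{-2/5}.$$
Using (11), we obtain the conditional bound
$$\sum_\iota\mathbb E|\hat\Theta_\iota-\Theta_\iota|\le n\sqrt H+\sigma n^2(4q+o(1))\le\sigma n^2\big(K_0^{-1/2}+5q\big).$$
A wrong sign requires $|\hat\Theta_\iota-\Theta_\iota|\ge c_0\sigma n^2/H$. The overall expected fraction of wrong signs is therefore at most
$$(K_0^{-1/2}+5q)/c_0+4/k\le1/4.$$
The signs $G_\iota$ are independent. Fano's inequality and the concavity of the binary entropy $\mathsf h$ give $I(1)\ge H\{\log2-\mathsf h(1/4)\}\ge H/8$. $\square$

**Conclusion for $\alpha\ge1$.** Suppose first that $\alpha\ge2$. By Lemmas S.5 and S.6, some $t\in(t_0,1)$ satisfies
$$I'(t)\ge\frac{H}{16(1-t_0)}\ge\frac{cH\Lambda}{W}.$$
We have $I(t)=\mathbb EJ$ under $\Pi_t$. The term obtained by differentiating $J$ itself has mean zero, because both laws in its definition have total mass one. Equation (2) and Lemma 1 thus give $tI'(t)\le CN\tilde D(\Pi_t)$. By (1) and Lemma S.2,
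$$\Delta_n\ge\frac{cr}{n}\cdot\frac{H}{H+k^{C_1}\sqrt n}-C\rho_n .$$

If $\alpha\ge3$, take $r=r_0$. Then $H\asymp H_n\le\sqrt n$, and $\Delta_n\ge cH_nn^{-3/2}$.

If $2\le\alpha<3$, take $r=\lfloor\delta\log n\rfloor$, with $\delta$ so small that $k^{C_1+1}\sqrt n\le H_n$. Then (11) gives $\Delta_n\ge c(\log n)/n$. This bound extends to $1\le\alpha<2$, since $\mathcal F(\alpha,B,\kappa)\supset\mathcal F(2,cB,\kappa)$.

**The case $\alpha<1$.** Knowing $f$, one may apply least squares over the matrices $(f(x_i,x_j))$ with all $x_i$ on a grid of mesh $n^{-1/\alpha}$. There are at most $e^{Cn\log n}$ such matrices, and one is within $C/n$ of $\mathbf P$ in every entry. Hoeffding's inequality and a union bound give $R_n^*(f)\le C(\log n)/n$. It therefore suffices to bound the minimax risk below by $cn^{-2\alpha/(\alpha+1)}$.

For this we use the usual regression argument, as in Gao et al. (2015). Reveal the positions and cut $[0,1]$ into $\ell=\lceil n^{1/(\alpha+1)}\rceil$ equal intervals. On each off-diagonal square, perturb the constant $1/2$ symmetrically by a flat-topped bump of height $\pm c\ell^{-\alpha}$. With probability $1-o(1)$, each interval and its middle half contain order $n/\ell$ positions. Flipping one sign then changes at least $c(n/\ell)^2$ probabilities by order $\ell^{-\alpha}$, at a Kullback–Leibler cost of at most $C\ell^{-2\alpha}(n/\ell)^2\le C$. Assouad's lemma gives risk at least $c\ell^{-2\alpha}$. $\square$

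### S.1.5 PROOF OF COROLLARY 1

Every graphon in the statement lies in $\mathcal F_j=\mathcal F(3+1/j,\,j,\,1/j)$ for all large $j$. By Theorem 1, the minimax regret over each fixed $\mathcal F_j$, $j\ge3$, is $o(1/n)$. Choose $j_n\to\infty$ slowly enough that the same holds over $\mathcal F_{j_n}$, and use the corresponding minimum-regret estimator.

It remains to show that $R_n^*(f)\ge c_f/n$. Since $f$ is symmetric and nonconstant, $|\partial_xf|$ is bounded below by a positive constant on some rectangle $I\times I'$. Tile all but a vanishing part of $I$ by intervals of length $2n^{-1/2}$, and pair the points in each tile as $\{x,x+n^{-1/2}\}$.

Reveal all positions other than $\mu_i$, together with the pair containing $\mu_i$, if there is one. The two remaining possibilities are equally likely, and the Kullback–Leibler divergence between the corresponding laws of $\mathbf A$ is at most $C_f$. When $\mu_j\in I'$, the two values of $p_{ij}$ differ by at least $c_fn^{-1/2}$. Le Cam's two-point bound gives Bayes error at least $c_f/n$ for every pair $\{i,j\}$. $\square$

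### S.1.6 PROOF OF THEOREM 2

Give $t$ the density $1/(t\log2)$ on $[1/2,1]$, which is at least one there. For a finitely supported prior $\Pi$, let $\Pi'$ be the law of $f^t$, with $f\sim\Pi$ independent of $t$. Apply the minimax theorem to the regret averaged over $t$. By Lemma S.2, it suffices to show that $\tilde D(\Pi')\le CH_n/N$ for every such $\Pi$.

Let $K_f(t)=\mathrm{KL}(\mathbb P_{f^t}\,\|\,\mathbb P_{\Pi'})$, and define $J$ using $\Pi'$. The derivative of $\log\mathbb P_{f^t}$ has mean zero, so (2) gives
$$tK_f'(t)=\sum_e\mathbb E_{f^t}\big[J(f^t,\mathbf A)-J(f^t,\mathbf A^{(e)})\big].$$
Averaging over $(f,t)$ and applying Lemma 1,
$$2N\tilde D(\Pi')\le\frac{\mathbb E_\Pi[K_f(1)-K_f(1/2)]}{\log2}\le\frac{\mathbb E_\Pi K_f(1)}{\log2}.$$

Take the partition in (F2) with $\varepsilon=n^{-\alpha/(\alpha+1)}$, and let $\mathcal C$ be the cell containing $f$. The graphons $g^t$ with $g\in\mathcal C$ and $t\ge1-\varepsilon$ lie within $2\varepsilon$ of $f$, and they have $\Pi'$-mass at least $\varepsilon\Pi(\mathcal C)$. By convexity of the Kullback–Leibler divergence,
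$$K_f(1)\le\log\frac1{\varepsilon\,\Pi(\mathcal C)}+CN\varepsilon^2 .$$
The mean of $-\log\Pi(\mathcal C)$ is at most the logarithm of the number of cells. Hence $\mathbb E_\Pi K_f(1)\le CH_n$, as required. $\square$
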